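# CVR-SGD: Component-Wise Variance Reduction with Optimal Complexity for All Smoothness Constants and Confidence Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shang et al. proved that VR-SGD and its momentum variant converge in expectation on composite finite sums that need not be strongly convex. We strengthen these guarantees with a method, called CVR-SGD, in which every component has its own snapshot and its own epochs. Suppose that the $i$-th of $n$ convex components is $L_i$-smooth and that a solution lies within distance $R$, and put $K_i=R\sqrt{L_i/(n\epsilon)}$. CVR-SGD always returns an $\epsilon$-suboptimal point. For every $\delta\in[0,1/2]$, with probability at least $1-\delta$, its number of oracle calls is

$$
O\Big(n\log 2n+\sum_iK_i+\min\Big\{\log^{1/3}(1/\delta)\sum_iK_i^{2/3},\ \Big(\sum_iK_i^{2/3}\Big)^{3/2}\Big\}\Big).
$$

The method is not given $\delta$. We also prove a lower bound for arbitrary randomized algorithms, which matches this bound for all $L_1,\dots,L_n$ and all $\delta$, apart from the additive term $n\log 2n$. The case $\delta=0$ gives the deterministic complexity of sums with unequal smoothness constants.

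## 1 Introduction

The subject of this paper is the regularized finite-sum problem

$$
\min_{x\in\mathbb R^d}F(x)=\frac1n\sum_{i=1}^nf_i(x)+g(x),\tag{1}
$$

where each $f_i$ is convex and $L_i$-smooth, and $g$ is convex and possibly non-smooth. Lasso and regularized logistic regression are typical examples. Given $x^0$ with $\|x^0-x^*\|\le R$, we seek a point with $F(x)-F(x^*)\le\epsilon$. Write $L=\max_iL_i$, $\Delta=F(x^0)-F(x^*)$, and

$$
K_i=R\sqrt{\frac{L_i}{n\epsilon}},\qquad M_1=\sum_iK_i,\qquad M_2=\sum_iK_i^{2/3}.
$$

### 1.1 Stochastic Variance Reduction

SVRG [2], Prox-SVRG [3] and SAGA [4] correct a sampled gradient by gradients computed earlier. In VR-SGD, due to Shang et al. [1], the snapshot is the average iterate of the preceding epoch, and the iteration continues from the last iterate. Theorems 1 and 2 of [1] give expected error $\epsilon$ after $O(n+(n\Delta+LR^2)/\epsilon)$ component gradients, without strong convexity.

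### 1.2 Accelerated Methods

Theorem 5 of [1] lowers the cost to $O(n\sqrt{\Delta/\epsilon}+R\sqrt{nL/\epsilon})$ for a momentum variant, matching Katyusha [6]. Varag [7] reduced the first term to $n\log n$, and VRADA [8] and RECAPP [9] reduced it to $n\log\log n$. For equal $L_i$, Woodworth and Srebro [10] showed that $R\sqrt{nL/\epsilon}$ is optimal for randomized algorithms, whereas deterministic ones need $nR\sqrt{L/\epsilon}$. For unequal $L_i$, the methods of [11], [12], applied after regularization, need $n+M_1$ calls up to logarithmic factors.

These randomized guarantees concern the expected error. Reducing the failure probability to $\delta$ by repetition multiplies the cost by $\log(1/\delta)$. We know of no earlier work that determines the joint dependence on $(L_1,\dots,L_n)$ and $\delta$, even at $\delta=0$.

### 1.3 Our Contributions

We show that this dependence is given by

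$$
\Gamma(\delta)=M_1+\min\big\{M_2\log^{1/3}(1/\delta),\ M_2^{3/2}\big\},\qquad \log(1/0)=\infty .\tag{2}
$$

- We propose CVR-SGD, whose output is always $\epsilon$-suboptimal. For every $\delta$, it stops within $O(n\log 2n+\Gamma(\delta))$ calls with probability at least $1-\delta$ (Theorem 1).
- We prove that a budget of $N\ge n$ calls allows failure probability $\delta$ only if $N=\Omega(\Gamma(\delta))$. This holds for every list of smoothness constants, with no span assumption and no restriction on query points (Theorem 2).
- In particular, the leading term is $\sum_iK_i$ for randomized algorithms at constant confidence, and $(\sum_iK_i^{2/3})^{3/2}$ for deterministic algorithms.

**Table 1.** Oracle complexity for non-strongly convex problems, up to constant factors.

| Method | Guarantee | Oracle calls |
|---|---|---|
| VR-SGD [1] | expected error | $n+(n\Delta+LR^2)/\epsilon$ |
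| Momentum VR-SGD [1] | expected error | $n\sqrt{\Delta/\epsilon}+n\max_iK_i$ |
| VRADA [8], RECAPP [9] | expected error | $n\log\log n+n\max_iK_i$ |
| [11], [12], repeated | probability $1-\delta$ | $\widetilde O(n+M_1)\log(1/\delta)$ |
| FISTA [5] | deterministic | $n+n(\sum_iK_i^2)^{1/2}$ |
| **CVR-SGD** | always correct, cost with probability $1-\delta$ | $n\log 2n+\Gamma(\delta)$ |
| **Lower bound** ($N\ge n$) | probability $1-\delta$ | $\Gamma(\delta)$ |

## 2 Preliminary and Related Work

Norms are Euclidean and logarithms are natural. We put $\phi_i=f_i/n$, $\lambda_i=L_i/n$ and $f=\sum_i\phi_i$, so that $K_i^2=\lambda_iR^2/\epsilon$.

An oracle call at $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$. An algorithm knows $g$, $x^0$, $R$, $\epsilon$ and the $L_i$. Its calls and output are measurable functions of the earlier answers and a random seed. Only oracle calls are counted.

### 2.1 Basic Assumptions

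**Assumption 1 (Smoothness).** Each $f_i$ is convex, and $\nabla f_i$ is $L_i$-Lipschitz with $L_i>0$.

**Assumption 2 (Solvability).** The function $g$ is proper, closed and convex, and $F$ has a minimizer $x^*$ with $\|x^0-x^*\|\le R$.

We use three standard facts. First, by [22, Theorem 2.1.5],

$$
\frac{\|\nabla\phi_i(v)-\nabla\phi_i(y)\|^2}{2\lambda_i}\le\phi_i(v)-\phi_i(y)-\langle\nabla\phi_i(y),v-y\rangle\le\frac{\lambda_i}2\|v-y\|^2.\tag{3}
$$

Second, for $A>0$ let $e(A,\zeta)=\min_v\{Ag(v)+\frac12\|v-\zeta\|^2\}$, with minimizer $z=\mathrm{Prox}^g_A(\zeta)$. Then $z$ is continuous in $(A,\zeta)$ and 1-Lipschitz in $\zeta$. The function $e$ is continuously differentiable, with

$$
\partial_Ae=g(z),\qquad\nabla_\zeta e=\zeta-z.\tag{4}
$$

Third, by Ville's inequality, a nonnegative right-continuous supermartingale that starts at 1 reaches level $t$ with probability at most $1/t$.

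### 2.2 Related Work

Accelerated methods that keep one point per component include RPDG [16] and S​SNM [17]. The closest to ours is the generalized SSNM of Wang and Zhang [12], who prove upper and lower bounds involving $\sum_i\sqrt{L_i}$ for strongly convex sums. Square-root sampling was used earlier in coordinate descent [18]. For two smooth functions, accelerated gradient sliding [13] separates the two costs deterministically. High-probability guarantees are available through proximal boosting [14] and, for SAG and SAGA, through bounds on sampling delays [15].

We borrow the combination of an average and a last iterate from [1], dual averaging from [21], Poisson clocks from continuized acceleration [19], and movement-triggered gradient evaluations from LAG [20]. Hiding a chain of constraints in random directions follows [10], and Lemma 4 is a weighted form of its direct-sum argument. Estimate (18) uses the classical moment proof of John–Nirenberg inequalities.

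The new ingredients are the damping term in (8), the bound in Lemma 2, and the multiscale chain of Lemma 5.

## 3 Component-Wise Variance Reduced SGD

### 3.1 Snapshot and Anchor Points

A *trial* of our method has a confidence parameter $m>0$. Its time variable $A$ increases continuously from $A_0=1/\sum_i\lambda_i$ to $A_1=2R^2/\epsilon$. Define

$$
r_i=2\sqrt{A_1\lambda_i}+(mA_1\lambda_i)^{1/3},\qquad r=\sum_ir_i,\qquad c_i=\frac{r_i}{4r},\tag{5}
$$

$$
w_i(A)=\frac1{2+r_i\sqrt{A/A_1}},\qquad\omega_i(A)=Aw_i(A),\qquad W=2n\log\frac{A_1}{A_0}+2r.\tag{6}
$$

The method maintains a vector $\zeta$, the *last iterate* $z=\mathrm{Prox}^g_A(\zeta)$, and the *average iterate* $x$. Component $i$ has a *snapshot* $y_i$ and an *anchor* $p_i$. Between oracle calls, the state follows

$$
\frac{d\zeta}{dA}=-\sum_i\nabla\phi_i(y_i),\qquad\frac{d(Ax)}{dA}=z.\tag{7}
$$

A *refresh* of component $i$ ends its current epoch and starts a new one:

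$$
\begin{aligned}
y_i^+&=(1-w_i)x+w_iz,\qquad p_i^+=z,\\
\zeta^+&=\zeta-\omega_i[\nabla\phi_i(y_i^+)-\nabla\phi_i(y_i)]-c_i(z-p_i).
\end{aligned}\tag{8}
$$

Afterwards $z$ is recomputed from $\zeta^+$, while $x$ and $A$ are unchanged. The gradient difference in (8) is a variance reduction correction. The last term damps the motion of $z$.

### 3.2 The CVR-SGD Algorithm

Component $i$ is refreshed in three situations:

- **(R)** An independent Poisson clock of intensity $8/\omega_i(A)$ rings. These clocks are switched off if $m\ge4W$.
- **(T)** The time reaches $A'(1+w_i(A')/2)$, where $A'$ is the start of its current epoch.
- **(D)** The distance from its anchor satisfies $\|z-p_i\|^2\ge R^2/r_i$.

To certify the output, the method records its linearization errors. Let

$$
\ell_i(v)=\phi_i(y_i)+\langle\nabla\phi_i(y_i),v-y_i\rangle,\qquad d_i=\phi_i-\ell_i\ge0 .
$$

The *loss* of an epoch of component $i$ is the signed change of $(2A-\omega_i)d_i(x)$ during that epoch. The *gain* of a refresh is the value of

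$$
G_i=\tfrac A2\,d_i\big((1-w_i)x+w_iz\big)
$$

just before it. Let $Y$ be the sum of all losses so far, including those of unfinished epochs, minus the sum of all gains.

> **Algorithm 1: Trial with parameter $m$**
>
> 1. Set $A=A_0$ and $\zeta=x^0-A_0\nabla f(x^0)$. Set $x$, all $y_i$ and all $p_i$ equal to $z$, and start an epoch for each component.
> 2. Follow (7) until $A=A_1$. Whenever (R), (T) or (D) applies, hold $A$ fixed and perform refreshes one at a time until none is due.
> 3. Stop and report failure if the number of refreshes would exceed $50W$.
> 4. At $A=A_1$, return $x$ if $Y\le R^2$. Otherwise report failure.

Initialization takes $2n$ calls. A refresh takes two calls, at $y_i^+$ and at $x$, and the final value of $Y$ requires $n$ more. A trial therefore costs at most $100(n+W)$ calls.

> **Algorithm 2: CVR-SGD**
>
> 1. If $A_1\le A_0$, return $\mathrm{Prox}^g_{A_0}(x^0-A_0\nabla f(x^0))$.
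> 2. Put $W_0=2n\log(A_1/A_0)+4\sqrt2M_1$ and $m_0=((n+W_0)/M_2)^3$.
> 3. Run independent trials with $m=m_0,8m_0,64m_0,\dots$ until one returns a point.

## 4 Algorithm Analysis

Assumptions 1 and 2 are in force throughout. All proofs are given in the appendices.

### 4.1 Convergence Properties

The first lemma holds for every outcome of the clocks.

**Lemma 1 (Certificate).** At every moment of a trial,

$$
A[F(x)-F(x^*)]+\frac{R^2}{16r}N_D\le R^2+Y,
$$

where $N_D$ is the number of refreshes of type (D) so far.

The next lemma takes the place of the usual variance bound.

**Lemma 2 (Loss rate).** Between refreshes,

$$
\frac d{dA}\big[(2A-\omega_i)d_i(x)\big]\le\frac4{\omega_i}\min\Big\{G_i,\frac{R^2}m\Big\}.
$$

Thus losses accrue slowly, and the random refreshes more than repay them on average.

**Lemma 3 (One trial).** A point returned by Algorithm 1 is $\epsilon$-suboptimal. The trial fails with probability at most $2e^{-m/4}$. If $m\ge4W$, it is deterministic and succeeds.

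**Theorem 1 (Upper bound).** CVR-SGD always returns a point $\widehat x$ with $F(\widehat x)-F(x^*)\le\epsilon$. There is an absolute constant $C$ such that its number $N$ of oracle calls satisfies

$$
\Pr\big\{N>C\,(n\log 2n+\Gamma(\delta))\big\}\le\delta\qquad\text{for every }\delta\in[0,1/2].
$$

In particular, $\mathbb E N=O(n\log 2n+M_1)$. The bound for $\delta=0$ is also attained by a deterministic algorithm.

### 4.2 Lower Bounds

In this part, an *instance* satisfies Assumptions 1 and 2 with the prescribed $L_i$ and $R$, and has $g=0$ and $x^0=0$. We order the components so that $L_1\ge\dots\ge L_n$. The algorithm makes at most $N$ calls, where $N\ge n$, and outputs $\widehat x$.

**Lemma 4 (Separate chains).** Let $p<1$. For all sufficiently large $d$, every algorithm has an instance on which, with probability greater than $p$,

$$
F(\widehat x)-F(x^*)\ge\frac{\epsilon M_1^2}{12800N^2}.
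$$

**Lemma 5 (Multiscale chain).** Let $Q=576$, $0<q\le1/Q$ and $p<e^{-36QqN}$. For all sufficiently large $d$, every algorithm has an instance on which, with probability greater than $p$,

$$
F(\widehat x)-F(x^*)\ge\frac{c_0\,q\epsilon}{N^2}\Big(\sum_{i\ge4/q}K_i^{2/3}\Big)^3,
$$

where $c_0>0$ is an absolute constant.

**Theorem 2 (Lower bound).** There is an absolute constant $c>0$ with the following property. Let $L_1,\dots,L_n,R,\epsilon>0$, $\delta\in[0,1/2]$ and $n\le N<c\,\Gamma(\delta)$. For all sufficiently large $d$, every randomized algorithm making at most $N$ calls has an instance on which

$$
\Pr\{F(\widehat x)-F(x^*)>\epsilon\}>\delta .
$$

### 4.3 Complexity Analysis

By Theorems 1 and 2, the dimension-free complexity is $\Theta(\Gamma(\delta))$ once $\Gamma(\delta)$ exceeds a sufficiently large multiple of $n\log 2n$.

In the setting of [1], all $L_i$ equal $L$. With $K=R\sqrt{L/\epsilon}$,

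$$
\Gamma(\delta)=\sqrt nK+\min\big\{(nK)^{2/3}\log^{1/3}(1/\delta),\ nK\big\}.
$$

Hence the term $\sqrt nK$, which Theorem 5 of [1] attains in expectation, already suffices for failure probability $e^{-K/\sqrt n}$.

For unequal constants, take for example $L_i=n\bar L\,i^{-4}$ and $K=R\sqrt{\bar L/\epsilon}$. Our deterministic bound is $O(n\log 2n+K)$. In comparison, the leading term is $nK$ for FISTA, and $\sqrt nK$ for Katyusha with sampling proportional to $L_i$.

The result has two limitations. First, the additive term is not shown to be optimal. For equal $L_i$, constant $\delta$ and $K\ll\sqrt n\log n$, the bound of [8], [9] is smaller. Second, CVR-SGD needs $R$, stores $O(nd)$ numbers, and treats the integration of (7) and the detection of (D) as free computation. For $g=0$, these two operations have closed forms. We make no claim about running time and report no experiments.

## 5 Conclusions

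We strengthened the non-strongly convex guarantees of VR-SGD by giving each component its own epochs, ended by a random clock, a deadline or the motion of the iterate. The resulting method is always correct. Up to an additive $n\log 2n$, every upper quantile of its oracle cost is optimal, for every list of smoothness constants.

## Appendix A: Proofs of Lemmas 1 and 2

By (5) and (6), $w_i$ is decreasing and

$$
w_i\le\tfrac12,\qquad 0\le\omega_i'\le1,\qquad w_i^2A\lambda_i\le\frac{A_1\lambda_i}{r_i^2}\le\min\Big\{\frac14,\frac{r_i}m\Big\}.\tag{9}
$$

**Proof of Lemma 1.** Put

$$
\Psi=Ag(x^*)+\tfrac12\|\zeta-x^*\|^2-e(A,\zeta).
$$

Strong convexity of the proximal problem gives $\Psi\ge\frac12\|z-x^*\|^2$. By (4), $\partial_A\Psi=g(x^*)-g(z)$, and $\nabla_\zeta\Psi=z-x^*$ is 1-Lipschitz in $\zeta$. Consider the potential

$$
E=A[F(x)-F(x^*)]+\Psi+\sum_i\Big[\omega_id_i(x^*)+(A-\omega_i)d_i(x)+\frac{c_i}2\|p_i-x^*\|^2\Big],
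$$

all of whose terms are nonnegative.

*Initial value.* At the start, $x=z$ and $\zeta=x^0-A_0\nabla f(x^0)$. Since $f$ is convex and $(1/A_0)$-smooth,

$$
\begin{aligned}
A_0[F(z)-F(x^*)]+\Psi
&=\tfrac12\|x^0-x^*\|^2-\tfrac12\|x^0-z\|^2\\
&\quad+A_0[f(z)-f(x^*)+\langle\nabla f(x^0),x^*-z\rangle]\le\tfrac12R^2.
\end{aligned}\tag{10}
$$

In particular, $\|z-x^*\|\le R$. By (3) and (9), the sum over $i$ in $E$ is at most $R^2/4+R^2/8$. Thus $E\le R^2$ initially.

*Between refreshes.* By (7), the derivative of $A\ell_i(x)$ is $\ell_i(z)$. Hence

$$
\frac d{dA}\big(A[\phi_i(x)-\phi_i(x^*)]\big)=\langle\nabla\phi_i(y_i),z-x^*\rangle-d_i(x^*)+\frac d{dA}[Ad_i(x)].
$$

Also,

$$
\frac{d\Psi}{dA}=g(x^*)-g(z)-\sum_i\langle\nabla\phi_i(y_i),z-x^*\rangle .
$$

By Jensen's inequality, the increase of $Ag(x)$ over an interval is at most $\int g(z)\,dA$. Add these relations and use $\omega_i'\le1$. The increase of $E$ is then at most that of $\sum_i(2A-\omega_i)d_i(x)$, which is the increase of $Y$.

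*At a refresh of $i$.* Let $h=\ell_i^+-\ell_i=d_i-d_i^+$. This is an affine function with slope $\nabla h=\nabla\phi_i(y_i^+)-\nabla\phi_i(y_i)$. Smoothness of $\Psi$ gives

$$
\Psi^+-\Psi\le-\omega_i[h(z)-h(x^*)]-c_i\langle z-p_i,z-x^*\rangle+\omega_i^2\|\nabla h\|^2+c_i^2\|z-p_i\|^2.
$$

The remaining terms of $E$ change by

$$
-\omega_ih(x^*)-(A-\omega_i)h(x)+c_i\langle z-p_i,z-x^*\rangle-\frac{c_i}2\|z-p_i\|^2.
$$

The choice of $y_i^+$ gives

$$
\omega_ih(z)+(A-\omega_i)h(x)=Ah(y_i^+)=Ad_i(y_i^+)=2G_i.
$$

By (3) and (9), $\omega_i^2\|\nabla h\|^2\le2\omega_i^2\lambda_id_i(y_i^+)\le G_i$. As $c_i\le1/4$, we conclude that

$$
E^+-E\le-G_i-\frac{c_i}4\|z-p_i\|^2.
$$

For a refresh of type (D), $c_i\|z-p_i\|^2/4\ge R^2/(16r)$. Summing all changes of $E$ proves the lemma. ∎

**Proof of Lemma 2.** Denote the derivative in the lemma by $J$. For $0<\theta\le1/2$, the convexity and nonnegativity of $d_i$ give

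$$
\begin{aligned}
J&=(2-\omega_i')d_i(x)+(2-w_i)\langle\nabla d_i(x),z-x\rangle\\
&\le2d_i(x)+\frac{2-w_i}\theta\big[d_i(x+\theta(z-x))-d_i(x)\big]\\
&\le\frac2\theta\,d_i(x+\theta(z-x)).
\end{aligned}\tag{11}
$$

Taking $\theta=w_i$ yields $J\le4G_i/\omega_i$.

For the other bound, let the current epoch start at time $A'$ with average iterate $x'$, and put $\bar w=w_i(A')$. Then $y_i=(1-\bar w)x'+\bar wp_i$, also in the first epoch. Choose

$$
\theta=1-(1-\bar w)A/A'.
$$

Rule (T) gives $1\le A/A'\le1+\bar w/2$, so $\bar w/2\le\theta\le\bar w$.

By (7), $x+\theta(z-x)$ is a convex combination of $x'$, with weight $1-\bar w$, and of values of $z$ taken between refreshes during this epoch. By rule (D), those values lie within $R/\sqrt{r_i}$ of $p_i$. Therefore

$$
\|x+\theta(z-x)-y_i\|\le\bar wR/\sqrt{r_i}.
$$

Now (3) and (11) give $J\le2\bar w\lambda_iR^2/r_i$. Since $\omega_i(A)\le\frac54\bar wA'$, applying (9) at $A'$ gives $\omega_iJ\le\frac52R^2/m$. ∎

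## Appendix B: Proofs of Lemma 3 and Theorem 1

**Proof of Lemma 3.** By Lemma 1, a returned point has error at most $2R^2/A_1=\epsilon$.

Put $B=R^2/m$ and $H_i=\min\{G_i,B\}$. Define a process, stopped when the trial ends, by

$$
X=\sum_i\int\frac{4H_i}{\omega_i}\,dA-\sum_{\text{refreshes of type (R)}}H_i ,
$$

where $H_i$ is evaluated just before each ring. Lemma 2 and the nonnegativity of all gains show that $Y\le X$ throughout.

For $0\le t\le1$ we have $1-e^{-t}\ge t/2$. The drift of $e^{X/B}$ therefore satisfies

$$
e^{X/B}\sum_i\frac1{\omega_i}\Big[\frac{4H_i}B+8\big(e^{-H_i/B}-1\big)\Big]\le0.
$$

Thus $e^{X/B}$ is a supermartingale, and Ville's inequality gives

$$
\Pr\{\sup X>R^2\}\le e^{-m}.\tag{12}
$$

We next count the refreshes. Direct integration gives

$$
\sum_i\int_{A_0}^{A_1}\frac{dA}{\omega_i}\le W.\tag{13}
$$

The number of rings is Poisson with mean at most $8W$. It exceeds $24W$ with probability at most $e^{8(e-1)W-24W}\le e^{-W}$.

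An epoch ended by (T) contributes at least $\bar w^{-1}\log(1+\bar w/2)\ge2/5$ to (13). Hence there are at most $3W$ such refreshes.

While $X\le R^2$, Lemma 1 gives $N_D\le32r\le16W$.

Outside an event of probability $e^{-m}+e^{-W}$, the trial therefore makes at most $43W$ refreshes and passes its test. For $m<4W$, this failure probability is at most $2e^{-m/4}$. For $m\ge4W$ there are no rings, and (13) gives $X\le4BW\le R^2$, so the trial succeeds. ∎

**Proof of Theorem 1.** If $A_1\le A_0$, the claim follows from (10). Otherwise, correctness follows from Lemma 3.

Since $A_1\lambda_i=2K_i^2$, we have $W=W_0+2(2m)^{1/3}M_2$. For $m\ge m_0$, this gives

$$
n+W\le4m^{1/3}M_2.\tag{14}
$$

The right side doubles from one trial to the next. All trials up to parameter $m$ thus cost at most $800\,m^{1/3}M_2$ calls.

Let

$$
m_*=\min\{8\log(1/\delta),\ (16M_2)^{3/2}\}.
$$

The first trial with $m\ge m_*$ has $m\le\max\{m_0,8m_*\}$. If $m\ge(16M_2)^{3/2}$, then $m\ge4W$ by (14), and the trial succeeds. Otherwise it fails with probability at most $2\delta^2\le\delta$. With probability at least $1-\delta$, the total cost is therefore $O(n+W_0+m_*^{1/3}M_2)$.

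Finally, $A_1/A_0=2\sum_iK_i^2\le2M_1^2$, so

$$
n\log(A_1/A_0)\le n\log(2n^2)+2M_1.
$$

This proves the tail bound. Integrating it and using $M_2\le n+M_1$ bounds the mean. A single trial with $m=\max\{m_0,(16M_2)^{3/2}\}$ is the claimed deterministic algorithm. ∎

## Appendix C: Proof of Lemma 4

Both lower bounds rest on a common construction, which we describe first.

Let $v_1,\dots,v_T$ be a uniformly random orthonormal family in $\mathbb R^d$, and fix $\gamma>0$. A *constraint* is an inequality

$$
h_0+\sum_{t=1}^Th_t\langle v_t,x\rangle\le\gamma.
$$

Its *support* is $\{t\ge1:h_t\ne0\}$, and it is *homogeneous* if $h_0=0$. Its *violation* $V(x)$ is the left side minus $\gamma$.

We fix a finite list of constraints, whose coefficients do not depend on $d$. Each set $\mathcal C$ below is a nonempty intersection of the ball $\{\|x\|\le R\}$ with some constraints from the list. The selection may be random, independently of the $v_t$.

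The function $\frac12\mathrm{dist}^2(\cdot,\mathcal C)$ is convex and 1-smooth. Its value and gradient are determined by the projection onto $\mathcal C$, so we may let the algorithm query projections. For any family of constraints of $\mathcal C$ with disjoint supports, orthogonality gives

$$
\mathrm{dist}^2(x,\mathcal C)\ge\sum\frac{V(x)_+^2}{\sum_{t\ge1}h_t^2}.\tag{15}
$$

A *reference run* maintains a set of *exposed* indices, initially empty. At each query, it first enlarges this set by a rule depending only on the sequence of sets queried so far. It then returns the projection onto the intersection of the ball with those constraints of the queried set whose supports are fully exposed. The query is *clean* if every omitted constraint is homogeneous and has no exposed index in its support.

**Lemma 6 (Hidden directions).** Fix $\eta>0$ and a bound on the number of queries. With probability tending to 1 as $d\to\infty$, uniformly over algorithms, both of the following hold.

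1. The output of the reference run satisfies $|\langle v_t,\widehat x\rangle|\le\eta\|\widehat x\|$ for all unexposed $t$.
2. If all its queries are clean, the reference run coincides with the true run.

**Proof.** Decrease $\eta$ so that $\eta R\sum_{t\ge1}|h_t|\le\gamma$ for every listed constraint. Condition on the seed and the selection of constraints.

At each moment, the reference run is a function of the exposed vectors. Given these vectors, the others are a uniformly random orthonormal family in their orthogonal complement. If $b$ is the current answer or the output, and $t$ is unexposed, then $\langle v_t,b\rangle^2$ has conditional mean at most $\|b\|^2/(d-T)$. By Markov's inequality and a union bound, all the inequalities $|\langle v_t,b\rangle|\le\eta\|b\|$ hold with probability tending to 1.

On this event, the answer to a clean query satisfies all omitted constraints, because its norm is at most $R$. It is therefore the true projection. Induction over the queries proves the second claim. ∎

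In both applications we bound a probability over the instance and the seed. Averaging then yields a fixed instance with the same bound.

**Proof of Lemma 4.** Let $\pi_i=K_i/M_1$. Set $\phi_i=0$ when $\pi_i<1/(2N)$. Since $N\ge n$, the remaining components have total $\pi$-weight at least $1/2$.

Give each remaining component its own $T_i=\lceil8\pi_iN\rceil\le10\pi_iN$ vectors $v_{i,t}$, and define

$$
\xi_{i,0}=1,\qquad\xi_{i,t}(x)=\frac{\sqrt{T_i/\pi_i}}R\langle v_{i,t},x\rangle .
$$

Place the constraint $\xi_{i,t-1}-\xi_{i,t}\le\gamma$ in $\mathcal C_i^0$ for even $t$, and in $\mathcal C_i^1$ for odd $t$. Put

$$
\phi_i=\frac{\lambda_i}4\big[\mathrm{dist}^2(\cdot,\mathcal C_i^0)+\mathrm{dist}^2(\cdot,\mathcal C_i^1)\big].
$$

This function is $\lambda_i$-smooth. The point in the span of the vectors at which every $\xi_{i,t}$ equals 1 has norm at most $R$. It lies in all the sets, so $\min F=0$.

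An oracle call amounts to two projection queries. If $v_{i,1},\dots,v_{i,t-1}$ are exposed, a query to the set containing the $t$-th constraint exposes $v_{i,t}$. Other queries expose nothing. By parity, every query is clean.

At most $2N$ vectors are exposed, so the fully exposed chains have $\pi$-weight at most $1/4$. The other chains have weight at least $1/4$.

Apply Lemma 6 with sufficiently small $\gamma$ and $\eta$. If $\|\widehat x\|\le2R$, the violations along each of these other chains sum to $1-\xi_{i,T_i}(\widehat x)-T_i\gamma\ge1/2$. By (15) and the Cauchy–Schwarz inequality,

$$
\phi_i(\widehat x)\ge\frac{\lambda_i\pi_iR^2}{32T_i^2}\ge\frac{\pi_i\epsilon M_1^2}{3200N^2}.
$$

If $\|\widehat x\|>2R$, the ball gives the stronger bound $\phi_i(\widehat x)\ge\lambda_iR^2/2$. Summing over these chains proves the lemma. ∎

## Appendix D: Proofs of Lemma 5 and Theorem 2

**Proof of Lemma 5.** We may assume that $n\ge4/q$ and that exactly $N$ calls are made. All components will act on a single chain, with smaller smoothness constants acting at longer scales.

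*Step 1: Groups and scales.* For every $j$ with $2^j\ge1/q$ and $2^{j+1}-1\le n$, define

$$
I_j=\{2^j,\dots,2^{j+1}-1\},\qquad n_j=2^j,\qquad\mu_j=\min_{i\in I_j}\lambda_i^{1/3},\qquad a_j=n_j\mu_j.
$$

Comparing each dyadic block of indices with the preceding one gives $\bar P:=\sum_ja_j\ge\frac12\sum_{i\ge4/q}\lambda_i^{1/3}$.

Discard the groups with $\mu_j<\bar P/(2N)$. Since $N\ge n$, they contribute at most $\bar P/2$. The retained indices form an interval $j_0\le j\le j_1$. Put $P_j=\sum_{k=j_0}^ja_k$, $P_{j_0-1}=0$ and $P=P_{j_1}$. Then

$$
P\ge\frac14\sum_{i\ge4/q}\lambda_i^{1/3}.\tag{16}
$$

Let $s_j$ be the largest power of two not exceeding $P_j/(Q\mu_j)$, and let $b_j=\lceil qn_jP_j/P\rceil$. We have $1\le s_j\le2N/Q$ and $b_j\le n_j/2$. The $s_j$ are nondecreasing, so each divides the next.

*Step 2: The instance.* Take $T=2N$, $\xi_0=1$ and $\xi_t(x)=\sqrt T\langle v_t,x\rangle/R$. For $0\le l\le\lceil N/s_j\rceil$, define a *hat* and its constraint by

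$$
h_{j,l}(t)=\Big(1-\frac{|t-ls_j|}{s_j}\Big)_+,\qquad\sum_{t=0}^{T-1}h_{j,l}(t)(\xi_t-\xi_{t+1})\le\gamma.
$$

The support of the constraint consists of the positive integers in $((l-1)s_j,(l+1)s_j]$. It is homogeneous when $l\ge1$, and the squares of its coefficients $h_t$, $t\ge1$, sum to at most $2T/(s_jR^2)$.

Independently for each hat, choose a set of *owners*. This set is empty with probability $1/2$, and otherwise is a uniformly random $b_j$-subset of $I_j$. For $i\in I_j$, let $\mathcal C_i$ be the ball intersected with the constraints owned by $i$, and put

$$
\phi_i=\frac{\mu_j^3}2\mathrm{dist}^2(\cdot,\mathcal C_i).
$$

Set all other components to zero. Each $\phi_i$ is $\lambda_i$-smooth, and $F$ vanishes at $RT^{-1/2}\sum_tv_t$, which has norm $R$.

*Step 3: The algorithm misses the owners.* In the reference run, the $\tau$-th call exposes $v_\tau$. The *window* of a hat is the set of call times $\tau$ with $h_{j,l}(\tau)>0$. Call the hat *free* if at most $n_j/2$ calls in its window go to $I_j$.

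Let $\mathcal G$ be the following event: every free hat has $b_j$ owners, none of which is called during its window, and every other hat has no owners. On $\mathcal G$, all queries are clean.

Fix the seed and the vectors, and reveal the owner sets in increasing order of $(l+1)s_j$. The calls in the window of a hat depend only on owner sets revealed earlier. A uniform $b_j$-subset avoids a given set of at most $n_j/2$ indices with probability at least

$$
\binom{n_j/2}{b_j}\Big/\binom{n_j}{b_j}\ge(2e)^{-b_j}.
$$

Each hat therefore meets its requirement with conditional probability at least $\frac12(2e)^{-b_j}\ge e^{-3b_j}$.

There are at most $2N/s_j\le4QN\mu_j/P_j$ hats at level $j$, and

$$
\sum_j\frac{b_j\mu_j}{P_j}\le\sum_j\frac1{n_j}+q\sum_j\frac{a_j}P\le3q.
$$

Consequently,

$$
\Pr(\mathcal G)\ge e^{-36QqN}.\tag{17}
$$

*Step 4: The local density of calls.* If call $\tau$ goes to a retained group $I_j$, write $s(\tau)=s_j$. Summing over these calls, define

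$$
\sigma(t)=\sum_\tau\frac{\mathbf 1\{|t-\tau|<3s(\tau)\}}{s(\tau)}.
$$

For every sequence of calls, we claim that

$$
\sum_{t=0}^{2N-1}e^{\sigma(t)/24}\le3N.\tag{18}
$$

Expand $\sum_t\sigma(t)^k$ over $k$-tuples of calls. At the cost of a factor $k!$, restrict to $s(\tau_1)\ge\dots\ge s(\tau_k)$. A tuple is counted for at most $6s(\tau_k)$ values of $t$, and only if $|\tau_{i+1}-\tau_i|<6s(\tau_i)$ for all $i<k$.

Given $\tau_i$, there are at most $12s(\tau_i)$ such choices of $\tau_{i+1}$. Summing over $\tau_k,\dots,\tau_1$ in turn gives

$$
\sum_t\sigma(t)^k\le6\cdot12^{k-1}k!\,N.
$$

The exponential series now yields (18).

*Step 5: A partition of unity by free hats.* If a hat at level $k$ is not free, then $n_k/2<2s_k$. Hence

$$
\frac{a_k}{P_k}\le\frac{n_k}{Qs_k}<\frac12.\tag{19}
$$

In particular, every hat at level $j_0$ is free.

Put $\beta_j=1-(P_{j-1}/P_j)^3\le3a_j/P_j$. Starting from $\rho_{j_1}\equiv1$, define for $j=j_1,\dots,j_0$

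$$
u_{j,l}=\beta_j\,\rho_j(ls_j)\,\mathbf 1\{h_{j,l}\text{ is free}\},\qquad\rho_{j-1}=\rho_j-\sum_lu_{j,l}h_{j,l}.
$$

On $[0,\infty)$, both $\rho_j$ and $\rho_{j-1}$ are affine between consecutive multiples of $s_j$ and take values in $[0,1]$. Since $\beta_{j_0}=1$, the function $\rho_{j_0-1}$ vanishes on $[0,N]$. Thus

$$
\sum_{j,l}u_{j,l}h_{j,l}(t)=1\qquad(0\le t\le N).\tag{20}
$$

To bound the weights, fix a center $t=ls_j$. For $k>j$, let $\chi_k=1$ if the level-$k$ hats with indices $\lfloor t/s_k\rfloor$ and $\lceil t/s_k\rceil$ are both free, and $\chi_k=0$ otherwise. The intervals between these centers are nested as $k$ increases, and $\rho_{k-1}$ is affine on the $k$-th interval. Taking maxima over the intervals successively gives

$$
\rho_j(t)\le\prod_{k>j}(1-\beta_k\chi_k)
=\Big(\frac{P_j}P\Big)^3\prod_{k>j,\ \chi_k=0}\Big(1-\frac{a_k}{P_k}\Big)^{-3}.
$$

Let $t'$ be an integer in $[t,t+s_j)$. If $\chi_k=0$, more than $n_k/2$ calls to $I_k$ lie at distance less than $3s_k$ from $t'$. They contribute at least $n_k/(2s_k)\ge Qa_k/(2P_k)$ to $\sigma(t')$. By (19), the corresponding factor above is at most $e^{6a_k/P_k}$. Since $Q=576$,

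$$
\rho_j(t)\le(P_j/P)^3e^{\sigma(t')/48}.
$$

Square this inequality, average over $t'$, and sum over $l$. By (18),

$$
\sum_lu_{j,l}^2\le\frac{27N}{s_j}\Big(\frac{a_j}{P_j}\Big)^2\Big(\frac{P_j}P\Big)^6.
$$

Using $s_j\ge P_j/(2Q\mu_j)$ and $b_j\ge qn_jP_j/P$, we obtain

$$
\sum_{j,l}\frac{u_{j,l}^2}{b_j\mu_j^3s_j}\le\frac{108Q^2N}q\sum_j\frac{a_jP_j}{P^5}\le\frac{108Q^2N}{qP^3}.\tag{21}
$$

*Step 6: The error of the output.* By (17), for large $d$, the event $\mathcal G$ and the conclusions of Lemma 6 hold together with probability greater than $p$. We work on this event.

Suppose that $\|\widehat x\|\le2R$, and let $V_{j,l}$ be the violations at $\widehat x$. Constraints of the same level and the same parity of $l$ have disjoint supports. Averaging (15) over the two parities gives

$$
F(\widehat x)\ge\frac{R^2}{16N}\sum_{h_{j,l}\text{ free}}b_j\mu_j^3s_j\,(V_{j,l})_+^2.
$$

By (20), the terms $\xi_1,\dots,\xi_N$ cancel in $\sum_{j,l}u_{j,l}V_{j,l}$. What remains is $\xi_0=1$, bounded multiples of the unexposed coordinates, and $-\gamma\sum u_{j,l}$. As $0\le u_{j,l}\le1$, we can fix $\gamma$ and $\eta$ in advance so that this sum is at least $1/2$. The Cauchy–Schwarz inequality and (21) then give

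$$
F(\widehat x)\ge\frac{qP^3R^2}{6912\,Q^2N^2}.
$$

If $\|\widehat x\|>2R$, the ball and Hölder's inequality give the stronger bound

$$
F(\widehat x)\ge\frac{R^2}2\sum_jn_j\mu_j^3\ge\frac{R^2P^3}{2n^2}\ge\frac{R^2P^3}{2N^2}.
$$

The lemma follows from (16) and $\lambda_iR^2=\epsilon K_i^2$. ∎

**Proof of Theorem 2.** Set

$$
q=\min\Big\{\frac1Q,\ \frac{\log(1/\delta)}{72QN}\Big\}.
$$

Then $e^{-36QqN}>\delta$, so Lemmas 4 and 5 both apply with $p=\delta$ when $d$ is large. Suppose that an algorithm fails with probability at most $\delta$ on every instance in such a dimension. The two lemmas imply

$$
M_1^2\le12800N^2,\qquad q\Big(\sum_{i\ge4/q}K_i^{2/3}\Big)^3\le\frac{N^2}{c_0}.
$$

By Hölder's inequality, $q\big(\sum_{i<4/q}K_i^{2/3}\big)^3\le4M_1^2$. Therefore $qM_2^3=O(N^2)$.

According to which term defines $q$, this gives either $M_2^{3/2}=O(N)$ or $M_2\log^{1/3}(1/\delta)=O(N)$. Together with $M_1=O(N)$, we obtain $\Gamma(\delta)=O(N)$ with an absolute constant. This contradicts $N<c\,\Gamma(\delta)$ when $c$ is small enough. ∎
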